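\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newenvironment{proof}{\addvspace{\medskipamount}\par\noindent{\it Proof}.}
{\unskip\nobreak\hfill$\Box$\par\addvspace{\medskipamount}}
\newenvironment{proofof}[1]{\par\addvspace{\bigskipamount}\noindent{\bf Proof of #1}.}
{\unskip\nobreak\hfill$\Box$\par\addvspace{\medskipamount}}

\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{{\cal F}}
\newcommand{\A}{{\cal A}}

\title{A short proof of the BSDE representation\\ of combined regular and singular control problems\\ with lower semicontinuous rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

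\maketitle

\begin{abstract}
A theorem of Bouchard, Cheridito and Hu represents the value of a path-dependent problem of combined regular and singular control by the minimal supersolution of a constrained BSDE. We derive this representation from backward induction over finitely many actions and the Doob--Meyer decomposition, without using any theorem on BSDEs. The statement is false under its original hypotheses, as we show by examples, so what we prove is a corrected version. We keep the original conditions on the dynamics and the finiteness of the value, and take the rewards lower instead of upper semicontinuous. We add regularity in time of the coefficients of the singular control, and polynomial lower bounds on the rewards with a matching moment condition. The minimal supersolution is found in a class larger than the square-integrable one. It is square-integrable whenever some supersolution is.
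\end{abstract}

\section{Introduction}

This note concerns diffusions that can be steered in two ways: by choosing a parameter $\alpha$ of the drift from a compact set, and by pushing the state with a continuous nondecreasing process $\beta$ whose speed is unrestricted. Background on both kinds of control can be found in \cite{FS,K80}. Cvitani\'c, Karatzas and Soner \cite{CKS} showed that the minimal supersolution of a BSDE with a convex constraint on $Z$ is the value of a control problem in weak formulation. A strong version for Markovian models with bounded coefficients is in \cite{BEM}. Elie, Moreau and Possama\"i \cite{EMP} went from path-dependent singular control problems, with deterministic directions of control, to constrained BSDEs by means of path-dependent PDEs.

Bouchard, Cheridito and Hu \cite{BCH} treat the problem of maximizing the expectation of
\begin{equation}\label{reward}
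\Gamma(\alpha,\beta):=\int_0^T f(t,X^{\alpha,\beta},\alpha_t)\,dt+\int_0^T g(t,X^{\alpha,\beta},\alpha_t)\,d\beta_t+h(X^{\alpha,\beta}),
\end{equation}
where all data may be path-dependent and the state, started at $x\in\R^d$, follows
\begin{equation}\label{dyn}
dX^{\alpha,\beta}_t=\mu(t,X^{\alpha,\beta},\alpha_t)\,dt+\nu(t,X^{\alpha,\beta},\alpha_t)\,d\beta_t+\sigma(t,X^{\alpha,\beta})\,dW_t.
\end{equation}
Their main result, \cite[Theorem 2.2]{BCH}, says that an associated $Z$-constrained BSDE has a minimal square-integrable supersolution, which starts at the optimal value $I$. The argument first reduces to bounded speeds, by a density statement whose proof is not given. It then passes to a weak formulation and identifies the values with solutions of penalized BSDEs, using comparison, measurable selection and a second approximation of controls. Peng's monotonic limit theorem \cite{Peng} completes it.

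We give a simpler proof. Allow only finitely many actions and finitely many decision times. The problem is then solved by backward induction. Evaluated along the uncontrolled state, the same recursion produces the smallest process on the time grid that has a supermartingale property for each of these actions. Supersolutions are exactly the processes with this property for all actions and all times. So the increasing limit of the recursions is the minimal supersolution. Girsanov's theorem is needed for constant controls only, and every maximum in the recursion is over a finite set. Of the steps listed above only the density statement remains, and we prove it in full.

We do not prove \cite[Theorem 2.2]{BCH} as printed, because in that form it is false. Under its hypotheses a supersolution can start strictly below $I$, even for Markovian Lipschitz data, and there may be no square-integrable supersolution at all (Proposition \ref{prop:ex}). Theorem \ref{thm:main} keeps the controls, the path-dependence and the possibly degenerate $\sigma$ of \cite{BCH}. It replaces upper by lower semicontinuity of the rewards, and adds time regularity of $\nu$ and $g$ and an integrable polynomial lower bound on the rewards. It gives a minimal supersolution in a wider class, which is square-integrable as soon as any supersolution is.

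The ingredients are classical. The recursion is the envelope construction of Nisio \cite{Nisio}; see also \cite{NR}. Approximation by step controls is a standard tool \cite{K80,ET}. Reading a constraint off the Doob--Meyer decompositions under a family of equivalent measures is the method of \cite{EQ,CKS}, in the line of the martingale approach to control \cite{DV}. Lower semicontinuity of the terminal reward is also assumed in \cite{BEM}, and it is known that singular and absolutely continuous controls can give different values; see \cite{HM} and \cite[Remark 2.5]{EMP}. Our contribution is to let one finite recursion both solve the control problem and construct the supersolution.

Section \ref{sec:results} sets out the hypotheses and the statements, and Section \ref{sec:proofs} proves them.

\section{Results}\label{sec:results}

Fix $T>0$, a nonempty compact subset $A$ of a Euclidean space, and an $n$-dimensional Brownian motion $W$ with augmented filtration $\mathbb{F}=(\F_t)$. As in \cite{BCH}, a pair $(\alpha,\beta)$ belongs to $\A$ if $\alpha$ is predictable and $A$-valued, and $\beta$ is continuous, adapted and $\R^l$-valued, with nondecreasing components, $\beta_0=0$ and $\beta_T\in L^2$. We write $\bar\beta$ for the sum of the components of $\beta$, and put
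$$
J(\alpha,\beta):=\E\,\Gamma(\alpha,\beta),\qquad I:=\sup_{(\alpha,\beta)\in\A}J(\alpha,\beta).
$$
Let $C^d:=C([0,T];\R^d)$ and $\|y\|_t:=\sup_{s\le t}|y_s|$. The data $\mu,\nu,f,g$ are Borel functions of $(t,y,a)\in[0,T]\times C^d\times A$ with values in $\R^d$, $\R^{d\times l}$, $\R$ and $\R^l$. The volatility $\sigma\in\R^{d\times n}$ and a reference drift $\eta\in\R^d$ are Borel functions of $(t,y)$, and $h\colon C^d\to\R$. All coefficients at time $t$ depend on $y$ only through its restriction to $[0,t]$. We treat $g$ and $z\in\R^n$ as row vectors.

\begin{assumption}\label{ass}\rm\mbox{}
\begin{enumerate}
\item[(i)] There is a constant $L$ such that each $\phi\in\{\sigma,\eta,\mu,\nu\}$ satisfies
$$
|\phi(t,y,a)-\phi(t,y',a)|\le L\|y-y'\|_t,\qquad \int_0^T\sup_{a\in A}|\phi(t,0,a)|^2dt<\infty.
$$
\item[(ii)] $\mu=\eta+\sigma\tilde\mu$ and $\nu=\sigma\tilde\nu$, where $\tilde\mu$ and $\tilde\nu$ are bounded, Borel, non-anticipative and continuous in $a$.
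\item[(iii)] $I<\infty$.
\item[(iv)] $h$, the functions $f(t,\cdot,\cdot)$ and the components $g_i(\cdot,\cdot,\cdot)$ are lower semicontinuous, and $\nu$ is continuous.
\item[(v)] For some $C,m\ge0$, the functions $f,g_i,h$ are bounded below by $-C(1+\|y\|_T^m)$, and for all $(\alpha,\beta)\in\A$,
$$
\Lambda(\alpha,\beta):=\|X^{\alpha,\beta}\|_T^m+\int_0^T g^-(t,X^{\alpha,\beta},\alpha_t)\,d\beta_t\ \in L^1.
$$
\end{enumerate}
\end{assumption}

Conditions (i)--(iii) are those of \cite{BCH} without the upper semicontinuity of $f,g,h$. Conditions (iv) and (v) are the additions. Condition (v) holds if $f,g,h$ are bounded below. It also holds if $\nu$ is bounded, $f,h\ge-C(1+\|y\|_T^2)$ and $g_i\ge-C(1+\|y\|_T)$, since then $\|X^{\alpha,\beta}\|_T\in L^2$. No upper bound on the growth of the rewards is required.

By (i), equation \eqref{dyn} and the uncontrolled equation
$$
dX_t=\eta(t,X)\,dt+\sigma(t,X)\,dW_t,\qquad X_0=x,
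$$
have unique strong solutions \cite[Chapter V]{Protter}, and $\|X\|_T$ has moments of all orders. Set
$$
p(t,y,z):=\sup_{a\in A}\,(f+z\tilde\mu)(t,y,a),\qquad q_i(t,y,z):=\sup_{a\in A}\,(g+z\tilde\nu)_i(t,y,a),\quad i\le l.
$$
A {\it supersolution} is a triple $(Y,Z,K)$ such that
\begin{equation}\label{bsde}
\begin{split}
&Y_t=h(X)+\int_t^T p(s,X,Z_s)\,ds+K_T-K_t-\int_t^T Z_s\,dW_s,\qquad 0\le t\le T,\\
&q(t,X,Z_t)\in\R^l_-\qquad dt\times d\p\mbox{-a.e.}
\end{split}
\end{equation}
Here $Y$ and $K$ are real-valued, adapted and RCLL, $\|Y^-\|_T\in L^2$, $K$ is nondecreasing with $K_0=0$, and $Z$ is predictable with $\int_0^T(|Z_t|^2+|p(t,X,Z_t)|)\,dt<\infty$. It is {\it minimal} if $Y\le Y'$ for every supersolution $(Y',Z',K')$. It is {\it square-integrable} if $\E[\|Y\|_T^2+\int_0^T|Z_t|^2dt+K_T^2]<\infty$. The square-integrable supersolutions are the ones considered in \cite{BCH}.\footnote{In \cite{BCH} the constraint is written for all $t$. If some supersolution $(Y',Z',K')$ satisfies it in this sense, then so does any other after $Z$ is replaced by $Z'$ on the predictable null set where it fails. Theorem \ref{thm:main} therefore covers this reading too.}

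\begin{theorem}\label{thm:main}
Under Assumption \ref{ass}, there is a minimal supersolution $(Y,Z,K)$ of \eqref{bsde}, and it satisfies $Y_0=I$. If \eqref{bsde} has any square-integrable supersolution, then $(Y,Z,K)$ is square-integrable, and hence is the minimal supersolution in the sense of \cite{BCH}.
\end{theorem}

The hypothesis of the second sentence is plainly necessary for its conclusion, and it is a standing assumption in \cite{CKS,EMP,Peng}. It holds, for instance, if $g\le0$ and $f,h\le c$: take $Z'=0$ and $Y'_t=c(1+T-t)$ for $t<T$.

To describe the finite problems, fix a dense sequence $(a_i)$ in $A$, and for $j\ge1$ put
$$
U_j:=\{a_1,\dots,a_j\}\times\{0,1,\dots,j\}^l,\qquad \delta_j:=2^{-j}T,\qquad D_j:=\{0,\delta_j,2\delta_j,\dots,T\}.
$$
Let $U:=\bigcup_jU_j$ and $D:=\bigcup_jD_j$. Using the {\it action} $u=(a,b)$ on an interval means that $\alpha_t=a$ and $d\beta_t=b\,dt$ there. Let $\A^j$ consist of the controls that use an $\F_s$-measurable action in $U_j$ on $(s,s+\delta_j]$, for each $s\in D_j\setminus\{T\}$. Put $I^j:=\sup_{\A^j}J$.

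\begin{proposition}\label{prop:dense}
Under Assumption \ref{ass}, the values $I^j$ increase to $I$.
\end{proposition}

For $u=(a,b)\in U$, let $r^u(t,y):=f(t,y,a)+g(t,y,a)b$. Let $X^{s,y,u}$ be the process that equals the path $y$ on $[0,s]$ and then follows \eqref{dyn} with the action $u$. For $s\le t$ and a function $\varphi$ of the path up to time $t$, put
$$
S^u_{s,t}\varphi(y):=\E\Big[\int_s^t r^u(t',X^{s,y,u})\,dt'+\varphi(X^{s,y,u})\Big],
$$
and define
\begin{equation}\label{rec}
v^j_T:=h,\qquad v^j_s:=\max_{u\in U_j}S^u_{s,s+\delta_j}v^j_{s+\delta_j},\quad s\in D_j\setminus\{T\}.
\end{equation}

\begin{proposition}\label{prop:dp}
Under Assumption \ref{ass}, $v^j_0(x)=I^j$. This value is attained by using, at each grid time, an action that achieves the maximum in \eqref{rec} at the path observed so far.
\end{proposition}

The proof of Theorem \ref{thm:main} will show that $v^j_t(X)\uparrow Y_t$ a.s.\ for every $t\in D$. The final statement explains why the formulation in \cite{BCH} had to be changed. It is not used in the other proofs.

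\begin{proposition}\label{prop:ex}
For each of the following requirements there are data that satisfy \cite[Assumption 2.1]{BCH} and all of Assumption \ref{ass} except that requirement, and for which $I=1$ although a square-integrable supersolution starts at $0$:
\begin{enumerate}
\item[{\rm(a)}] lower semicontinuity of $h$;
\item[{\rm(b)}] continuity of $\nu$ in time;
\item[{\rm(c)}] lower semicontinuity of $g$ in time;
\item[{\rm(d)}] integrability of $\Lambda$.
\end{enumerate}
There are also data that satisfy both assumptions and admit no square-integrable supersolution.
\end{proposition}

\section{Proofs}\label{sec:proofs}

Assumption \ref{ass} is in force until the proof of Proposition \ref{prop:ex}, and $c$ is a constant that may change from line to line. We first record the usual Lipschitz estimates.

\begin{lemma}\label{lem:est}
Let $(\alpha,\beta)\in\A$, and let $\tau\le T$ be a stopping time with $\bar\beta_T-\bar\beta_\tau\le N$. Let $\xi,\xi',\varepsilon$ be continuous and adapted, with $\varepsilon=0$ on $[0,\tau]$. Suppose that on $[\tau,T]$, $\xi$ solves \eqref{dyn} and $\xi'$ solves \eqref{dyn} with the additional term $d\varepsilon_t$. Then
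\begin{align}
\E\big[\|\xi-\xi'\|_T^\gamma\mid\F_\tau\big]&\le c\,\big(\|\xi-\xi'\|_\tau^\gamma+\E\big[\|\varepsilon\|_T^\gamma\mid\F_\tau\big]\big),&&\gamma\ge2,\label{stab}\\
\E\big[\|\xi\|_T^\gamma\mid\F_\tau\big]&\le c\,(1+\|\xi\|_\tau^\gamma),&&\gamma\ge0,\label{mom}
\end{align}
where $c$ depends only on $\gamma$, $N$ and the data.
\end{lemma}

\begin{proof}
Put $\Delta:=\xi-\xi'$ and $M:=\int_0^\cdot 1_{\{s>\tau\}}(\sigma(s,\xi)-\sigma(s,\xi'))\,dW_s$. Gronwall's lemma, applied pathwise with the measure $ds+d\bar\beta_s$, gives
$$
\|\Delta\|_t\le e^{L(T+N)}\big(\|\Delta\|_\tau+\|\varepsilon\|_t+\|M\|_t\big).
$$
Since the integrand of $M$ is bounded by $L\|\Delta\|_s$, localization, the Burkholder--Davis--Gundy inequality and Gronwall's lemma yield \eqref{stab}. For \eqref{mom} with $\gamma\ge2$, take $\xi'=0$ and use (i) and the boundedness of $\nu(\cdot,0,\cdot)$. Jensen's inequality covers $\gamma<2$.
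\end{proof}

\begin{proofof}{Proposition \ref{prop:dense}}
As $\A^j\subseteq\A^{j+1}\subseteq\A$, we must show that $J(\alpha,\beta)\le\sup_jI^j$ for a given $(\alpha,\beta)\in\A$. Write $\xi:=X^{\alpha,\beta}$.

{\it Step 1: reduction to bounded $\beta$.} Let $\tau:=\inf\{t:\bar\beta_t\ge N\}\wedge T$. Stopping $\beta$ at $\tau$ does not change the state up to $\tau$. Hence (v) and \eqref{mom} give
$$
J(\alpha,\beta_{\cdot\wedge\tau})\ge\E\big[\Gamma(\alpha,\beta)1_{\{\tau=T\}}\big]-c\,\E\big[(1+\Lambda(\alpha,\beta))1_{\{\tau<T\}}\big].
$$
Here $c$ does not depend on $N$, because the stopped control is constant after $\tau$. By (iii) and (v), $\Gamma(\alpha,\beta)$ and $\Lambda(\alpha,\beta)$ are integrable, so the right side tends to $J(\alpha,\beta)$ as $N\to\infty$. We may thus assume $\bar\beta_T\le N$.

{\it Step 2: semicontinuity.} We claim that $J(\alpha,\beta)\le\sup_kJ(\alpha^k,\beta^k)$ for any controls with $\bar\beta^k_T\le N$ such that, almost surely,
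\begin{equation}\label{conv}
\begin{split}
&\alpha^k_t\to\alpha_t\quad\mbox{for a.e.\ }t,\\
&\int_0^T\psi(t,\alpha^k_t)\,d\beta^k_t\to\int_0^T\psi(t,\alpha_t)\,d\beta_t\quad\mbox{for all }\psi\in C([0,T]\times A).
\end{split}
\end{equation}
Indeed, $\xi$ solves the equation of $\xi^k:=X^{\alpha^k,\beta^k}$ with the additional term $d\varepsilon^k$, where
$$
\varepsilon^k_t:=\int_0^t\big(\mu(s,\xi,\alpha_s)-\mu(s,\xi,\alpha^k_s)\big)ds+\int_0^t\nu(s,\xi,\alpha_s)\,d\beta_s-\int_0^t\nu(s,\xi,\alpha^k_s)\,d\beta^k_s.
$$
The first integral tends to $0$ uniformly in $t$, by dominated convergence. For continuous $\psi\ge0$, the measures $\psi(t,\alpha^k_t)\,d\beta^k_t$ converge weakly to the atomless measure $\psi(t,\alpha_t)\,d\beta_t$, componentwise, so their distribution functions converge uniformly. Applying this to the positive and negative parts of the entries of $\nu(\cdot,\xi,\cdot)$, we get $\|\varepsilon^k\|_T\to0$ a.s. Also $\|\varepsilon^k\|_T\le c(1+\|\xi\|_T)\in L^2$. By \eqref{stab}, $\|\xi^k-\xi\|_T\to0$ in $L^2$, and almost surely along a subsequence.

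Along this subsequence, $\liminf_k\Gamma(\alpha^k,\beta^k)\ge\Gamma(\alpha,\beta)$ a.s. For $h$ this is (iv), and for $f$ it is (iv) and Fatou's lemma. For $g$ it is the portmanteau theorem: the images of $d\beta^k$ under $t\mapsto(t,\xi^k,\alpha^k_t)$ converge weakly to the image of $d\beta$ under $t\mapsto(t,\xi,\alpha_t)$, on the compact space $[0,T]\times\{\xi,\xi^1,\xi^2,\dots\}\times A$. The negative parts of $\Gamma(\alpha^k,\beta^k)$ are bounded in $L^2$ by (v) and \eqref{mom}, so Fatou's lemma proves the claim.

{\it Step 3: discretization.} Consider the finite measure $\lambda:=(dt+d\bar\beta_t)\,d\p$ on the predictable $\sigma$-field of $(0,T]\times\Omega$. This $\sigma$-field is generated by the algebra of finite unions of sets $(s,t]\times F$ with $s,t\in D$ and $F\in\F_s$. So $\alpha$ is the $\lambda$-a.e.\ limit of processes $\alpha^k$ that take finitely many of the values $a_i$, each on a set of this algebra. The pairs $(\alpha^k,\beta)$ satisfy \eqref{conv}. By Step 2 we may assume that $\alpha$ itself is such a step process.

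Now let $\beta^k$ be linear between the points of $D_k$, with
$$
\beta^k_0:=0,\qquad \beta^k_{s+\delta_k}:=\delta_k\lfloor\beta_s/\delta_k\rfloor\quad\mbox{componentwise},\quad s\in D_k\setminus\{T\}.
$$
Its slopes on $(s,s+\delta_k]$ are $\F_s$-measurable integers in $[0,N/\delta_k]$, so $(\alpha,\beta^k)\in\A^j$ for large $j$. Moreover, $\beta^k\le\beta$ and $\beta^k\to\beta$ uniformly. Since $t\mapsto\psi(t,\alpha_t)$ has finitely many discontinuities and $d\beta$ has no atoms, the pairs $(\alpha,\beta^k)$ satisfy \eqref{conv}. Step 2 gives $J(\alpha,\beta)\le\sup_jI^j$.
\end{proofof}

Let ${\cal B}_t$ be the set of Borel functions $\varphi\colon C^d\to(-\infty,\infty]$ of the path up to time $t$ such that $\varphi\ge-c(1+\|\cdot\|_t^m)$ for some $c$. By (v) and Lemma \ref{lem:est}, $S^u_{s,t}$ maps ${\cal B}_t$ into ${\cal B}_s$. So \eqref{rec} is well defined, and $v^j_s\in{\cal B}_s$.

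We use the Markov property of Lipschitz equations in the following form. Let $W'$ be an $\mathbb{F}$-Brownian motion under a measure $\mathbb{Q}\sim\p$. Suppose that, on an event $F\in\F_s$, a continuous adapted process $\xi$ solves \eqref{dyn} on $[s,t]$ with the action $u$ and the noise $W'$. Then
\begin{equation}\label{markov}
\E^{\mathbb{Q}}\Big[\int_s^t r^u(t',\xi)\,dt'+\varphi(\xi)\,\Big|\,\F_s\Big]=S^u_{s,t}\varphi(\xi)\quad\mbox{on }F,\qquad\varphi\in{\cal B}_t.
\end{equation}
This holds because the solution is a fixed measurable function of its path up to $s$ and of the increments of $W'$ after $s$, which are independent of $\F_s$; see \cite[Sections V.10--V.11]{RW}.

\begin{proofof}{Proposition \ref{prop:dp}}
Let $\xi$ be the state under a control in $\A^j$, and let $u_s$ be the action it uses between consecutive points $s<t$ of $D_j$. Applying \eqref{markov} on the finitely many events $\{u_s=u\}$ gives
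$$
\E\Big[\int_s^t r^{u_s}(t',\xi)\,dt'+v^j_t(\xi)\,\Big|\,\F_s\Big]=S^{u_s}_{s,t}v^j_t(\xi)\le v^j_s(\xi).
$$
By the tower property, the expected reward is at most $v^j_0(x)$. Equality holds if, successively for $s=0,\delta_j,\dots$, we take for $u_s$ the first maximizer of $u\mapsto S^u_{s,t}v^j_t(\xi)$ in a fixed ordering of $U_j$. This choice involves $\xi$ only up to time $s$, so it defines a control in $\A^j$.
\end{proofof}

We turn to the BSDE. For $u=(a,b)\in U$, set
$$
\theta^u_t:=\tilde\mu(t,X,a)+\tilde\nu(t,X,a)b,\qquad W^u:=W-\int_0^\cdot\theta^u_t\,dt,\qquad R^u:=\int_0^\cdot r^u(t,X)\,dt.
$$
As $\theta^u$ is bounded, Girsanov's theorem gives a measure $\p^u\sim\p$, with density in $L^2$, under which $W^u$ is an $\mathbb{F}$-Brownian motion. By (ii), $X$ solves \eqref{dyn} with the action $u$ and the noise $W^u$. So \eqref{markov} applies to $X$ under $\p^u$. In particular $\E^u[R^u_T+h(X)]=S^u_{0,T}h(x)\le I$, which with (v) shows that $\int_0^T|r^u(t,X)|\,dt$ is $\p^u$-integrable.

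We need three textbook facts under $\p^u$. First, a supermartingale indexed by $D$ has right limits along $D$. With the value at $T$ kept, they form an RCLL supermartingale, which is a.s.\ no larger than the original one at each $t\in D$ \cite[Section II.2]{RY}. Second, an RCLL supermartingale is a local martingale minus a nondecreasing adapted RCLL process starting at $0$ \cite[Chapter III]{Protter}. Third, every $\mathbb{F}$-local martingale is a constant plus a stochastic integral with respect to $W^u$ \cite[Section III.5]{JS}.

\begin{lemma}\label{lem:char}
Let $Y$ be adapted and RCLL, with $Y_T=h(X)$ and $\|Y^-\|_T\in L^2$. Then $Y$ is the first component of a supersolution if and only if $Y+R^u$ is a $\p^u$-supermartingale for every $u\in U$.
\end{lemma}

\begin{proof}
For a $W$-integrable process $Z$, put $B:=Y_0-Y+\int_0^\cdot Z\,dW$ and $H^u_t:=r^u(t,X)+Z_t\theta^u_t$. Then
\begin{equation}\label{id}
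Y+R^u=Y_0+\int_0^\cdot Z\,dW^u-\Big(B-\int_0^\cdot H^u_t\,dt\Big).
\end{equation}
Maximizing first over $b$ and then over the $a_i$, and using lower semicontinuity in $a$, we find
\begin{equation}\label{ham}
\sup_{u\in U}H^u_t=\begin{cases}p(t,X,Z_t)&\mbox{if }q(t,X,Z_t)\in\R^l_-,\\ +\infty&\mbox{otherwise.}\end{cases}
\end{equation}

If $(Y,Z,K)$ is a supersolution, then $B=K+\int_0^\cdot p(t,X,Z_t)\,dt$, and the bracket in \eqref{id} is nondecreasing by \eqref{ham}. So $Y+R^u$ is a local $\p^u$-supermartingale. It is bounded below by a random variable in $L^2(\p)\subseteq L^1(\p^u)$, and is therefore a supermartingale.

Conversely, suppose that each $Y+R^u$ is a $\p^u$-supermartingale. Then it equals $Y_0+\int_0^\cdot Z^u\,dW^u$ minus a nondecreasing process. The integrand $Z:=Z^u=d[Y,W]/dt$ does not depend on $u$. By \eqref{id}, almost surely $B$ has finite variation and $dB_t\ge H^u_t\,dt$ for all $u$ in the countable set $U$. Thus the singular part of $dB$ is nonnegative, and the density of its absolutely continuous part dominates $\sup_uH^u$. This supremum is therefore integrable over $[0,T]$. By \eqref{ham}, the constraint holds and $K:=B-\int_0^\cdot p(t,X,Z_t)\,dt$ is nondecreasing. This is \eqref{bsde}.
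\end{proof}

\begin{proofof}{Theorem \ref{thm:main}}
Put $Y^j_t:=v^j_t(X)$ for $t\in D_j$. Then $Y^j_0=I^j$ by Proposition \ref{prop:dp}. By \eqref{rec} and \eqref{markov}, for consecutive points $s<t$ of $D_j$,
$$
Y^j_s=\max_{u\in U_j}\E^u\big[Y^j_t+R^u_t-R^u_s\mid\F_s\big].
$$
So, by backward induction, $Y^j$ is the smallest process on $D_j$ that ends at $h(X)$ and makes $Y^j+R^u$ a $\p^u$-supermartingale for every $u\in U_j$. It follows that $Y^j\le Y^{j+1}$ on $D_j$, and by Lemma \ref{lem:char} that $Y^j\le Y'$ on $D_j$ for every supersolution $(Y',Z',K')$. Fixing one $u\in U_1$, we also get $Y^j_t\ge S^u_{t,T}h(X)\ge-c(1+\|X\|_T^m)$, with $c$ independent of $j$ and $t$.

Let $V_t:=\lim_jY^j_t$ for $t\in D$. By Proposition \ref{prop:dense}, $V_0=I<\infty$. By monotone convergence, $V+R^u$ is a $\p^u$-supermartingale on $D$ for every $u\in U$. Let $Y$ be the process of right limits of $V$, with $Y_T:=h(X)$. Then $\|Y^-\|_T\in L^2$ and each $Y+R^u$ is an RCLL $\p^u$-supermartingale, so Lemma \ref{lem:char} provides a supersolution $(Y,Z,K)$. Every supersolution $(Y',Z',K')$ satisfies
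$$
Y_t\le V_t\le Y'_t,\qquad t\in D.
$$
By right-continuity, $(Y,Z,K)$ is minimal. The choice $Y'=Y$ shows that $Y=V$ on $D$, and in particular $Y_0=I$.

If some supersolution is square-integrable, then $\|Y\|_T\in L^2$ by minimality, and the usual energy estimate applies. Write $p_t:=p(t,X,Z_t)$ and $\hat K:=K+\int_0^\cdot p_t^+dt$, so that
$$
dY_t=p^-_t\,dt-d\hat K_t+Z_t\,dW_t,\qquad p^-_t\le c(1+\|X\|_T^m+|Z_t|).
$$
Let $\tau:=\inf\{t:\int_0^t|Z_s|^2ds\ge k\}\wedge T$ and $\zeta:=(\E\int_0^\tau|Z_t|^2dt)^{1/2}$. The last display bounds the $L^2$-norms of $\int_0^\tau p_t^-dt$ and $\hat K_\tau$ by $c(1+\zeta)$. It\^o's formula for $Y^2$ then gives
$$
\zeta^2\le\E\|Y\|_T^2+2\,\E\Big[\|Y\|_T\Big(\hat K_\tau+\int_0^\tau p^-_t\,dt\Big)\Big]\le c(1+\zeta).
$$
So $\zeta$ is bounded uniformly in $k$. Letting $k\to\infty$ and using $K\le\hat K$ completes the proof.
\end{proofof}

\begin{proofof}{Proposition \ref{prop:ex}}
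In all the examples $T=1$, $A$ is a single point, and $\eta$, $\tilde\mu$ and $f$ vanish, so that $p=0$. Except in (c), $g=0$. In (a)--(d) we have $g\le0$ and $h\le1$, hence $I\le1$, and the supersolutions we exhibit satisfy the constraint at every $t$. In (a)--(c), $d=n=l=1$, $x=0$ and $\sigma=1$, so that $X=W$.

(a) Let $\nu=1$, and let $h$ be the indicator of the closed set of nonnegative paths. Then $h$ is upper semicontinuous and $h(X)=0$ a.s., so $(0,0,0)$ is a supersolution. But the control $\beta_t=\max_{s\le t}(-W_s)$ earns $1$.

(b), (c) Let $E$ be the Cantor set and $h(y)=\tanh y_T$. For (b), take $\nu=1_E(t)$. For (c), take $\nu=1$ and $g=-1_{E^c}(t)$. In both cases
$$
Y_t=\E[\tanh W_T\mid\F_t],\qquad Z_t=1_{E^c}(t)\,\E[\tanh'W_T\mid\F_t],\qquad K=0
$$
is a supersolution with $Y_0=0$. If $\beta$ is $N$ times the Cantor function, the expected reward is $\E\tanh(W_T+N)$, which tends to $1$.

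(d) This is a doubling strategy. Let $d=n=l=2$, with superscripts denoting components, and take
$$
x=(0,1),\qquad \sigma(t,y)=y^2_t\,{\rm Id},\qquad \tilde\nu=\begin{pmatrix}0&0\\1&-1\end{pmatrix},\qquad h(y)=y^1_T\wedge1.
$$
With $G_t:=\exp(W^2_t-t/2)$, the controlled state $\xi$ is given by $\xi^2=Ge^{\beta^1-\beta^2}$ and $\xi^1=\int_0^\cdot\xi^2\,dW^1$. The constraint says that the second component of $Z$ vanishes. So $K_t=(X^1_T-1)^+1_{\{t=T\}}$, $Y=X^1-K$ and $Z=(G,0)$ form a square-integrable supersolution with $Y_0=0$.

Let $\tau$ be the first time at which $\int_0^tG_s(1-s)^{-1}dW^1_s$ reaches $N$. Given $W^2$, this integral is a time-changed Brownian motion whose clock is at least $(\min G)^2\,t/(1-t)$. By the reflection principle,
$$
\p(\tau>t)\le N\sqrt{(1-t)/t}\ \E[1/\min G].
$$
Hence $\tau<1$ a.s., and $\log(1-\tau)\in L^2$. The control
$$
\beta^1_t:=-\log(1-t\wedge\tau),\qquad \beta^2_t:=\min\big\{(t-\tau)^+(1-\tau)^{-2},\,\beta^1_\tau\big\}
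$$
is therefore admissible. It gives $\xi^1_\tau=N$ and $\int_\tau^1e^{2(\beta^1_t-\beta^2_t)}dt\le3/2$, so that $\E|\xi^1_T-N|^2\le\frac32\E\|G\|_T^2$. Thus $\E[\xi^1_T\wedge1]\to1$ as $N\to\infty$.

For the last assertion, let $d=n=2$, $l=1$, $x=0$, $\sigma={\rm Id}$, $\nu=(0,1)^\top$ and
$$
h(y)=\min\big\{\exp(|y^1_T|^2/4),\,(y^2_T)^+\big\}.
$$
This function is continuous, and $0\le h(y)\le\|y\|_T$. The random variable $\chi:=\exp(|W^1_T|^2/4)$ lies in $L^1$ but not in $L^2$. Since $I\le\E\chi<\infty$, both assumptions hold. By Lemma \ref{lem:char}, any supersolution satisfies
$$
Y_t\ge\E\big[\min\{\chi,(W^2_T+b(1-t))^+\}\mid\F_t\big],\qquad t<1,\quad b\in\mathbb{N}.
$$
Letting $b\to\infty$ and then $t\uparrow1$ gives $\|Y\|_T\ge\chi$. So no supersolution is square-integrable.
\end{proofof}

\end{document}
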